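# Robust Convex Estimation from the Score at the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient robust methods for general risk minimization estimate gradients along an optimization path, so they need the gradients to have bounded covariance far from the target. We give a polynomial-time estimator for convex losses that needs a finite gradient covariance only at the true parameter, together with a one-sided curvature condition. The loss need not be smooth, and the risk may be infinite away from its minimizer. Under heavy tails and adversarial contamination, the error is the optimal error for estimating the mean of the score, divided by the curvature. A sum-of-squares version attains contamination error $\epsilon^{1-1/k}$ for sub-Gaussian scores. We also locate a sharp computational threshold. Below an explicit contamination level our estimator succeeds. Just above it, every algorithm needs exponentially many queries to the losses, although the parameter remains identifiable.

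## 1 Introduction

The classical theory of M-estimation rests on two properties of a model: the score has finite covariance at the true parameter, and the risk is curved there. Median-of-means tournaments [21, 20] are robust under assumptions of this kind, but no polynomial-time algorithm is known for them in general. In both cases the target is

$$\theta^*=\arg\min_{\theta\in\Theta}\mathcal R(\theta),\qquad \mathcal R(\theta)=\mathbb E_{z\sim P}\,\mathcal L(\theta;z),\qquad \Theta\subset\mathbb R^p .$$

Prasad, Suggala, Balakrishnan and Ravikumar [25] obtained a tractable estimator by running gradient descent on robust estimates of $\nabla\mathcal R$. The price is a bound on the gradient covariance $\Sigma_\theta$ at every point the iterates may visit. They identify this as a limitation: the growth of $\Sigma_\theta$ restricts the tolerable contamination, and their method can stall at its starting point whichever mean estimator it uses. In regression with heavy-tailed covariates, $\Sigma_\theta$ can be infinite at every $\theta\ne\theta^*$.

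There is no statistical reason to pay this price, since a loss that rises steeply away from $\theta^*$ only makes $\theta^*$ easier to recognize. We show that there is no computational reason either. We treat two kinds of deviation at once.

(a) **Arbitrary outliers.** An adversary inspects the sample and replaces an $\epsilon$ fraction of it.

(b) **Heavy tails.** The gradient at $\theta^*$ has a finite covariance $\Sigma$. No moment of the gradient is assumed elsewhere.

Our contributions are the following.

1. **Estimator.** Each observation receives its own parameter, and a nuclear norm ties these parameters to a common center. Observations are down-weighted according to their share of that norm. At most $n$ convex programs are solved.

2. **Statistical Guarantees.** For every $\mu$-strongly convex loss, in every dimension and for $\epsilon+\log(1/\delta)/n$ below a universal constant, with probability $1-\delta$,
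$$\|\widehat\theta-\theta^*\|\lesssim\frac1\mu\left(\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\frac{\|\Sigma\|\log(1/\delta)}{n}}+\sqrt{\epsilon\|\Sigma\|}\right).$$
This is minimax optimal. Theorem 3 extends it to losses that are curved only on average, such as generalized linear models. Theorem 4 improves $\sqrt\epsilon$ to $\epsilon^{1-1/k}$ for sub-Gaussian scores.

3. **Computational Threshold.** A parameter $\nu$ measures how unevenly curvature is shared among observations. For small $\epsilon$, estimation takes polynomial time when $\nu\sqrt\epsilon\le1-\tau$ (Theorem 1). It requires exponentially many queries when $\nu\sqrt\epsilon\ge1+\tau$ (Theorem 2), even for noiseless data that determine $\theta^*$ exactly.

### 1.1 Related Work

General-purpose efficient methods control the gradient noise throughout $\Theta$, or limit its growth. This is true under contamination [25, 11, 13] and under heavy tails [6, 26]. Hsu and Sabato [17] need noise bounds only at the optimum, given strong convexity on blocks of data; see also [24]. Their error is of order $\sqrt{\operatorname{tr}\Sigma\,\log(1/\delta)/n}$, and the same method gives $\sqrt{\epsilon\operatorname{tr}\Sigma}$ under contamination. This can exceed the optimal error by a factor $\sqrt p$.

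One-sided curvature conditions originate in Mendelson's small-ball method [23] and underlie the tournaments of Lugosi and Mendelson [21], who ask whether a winner can be found efficiently. Hopkins [15] answered this for the mean. Efficient algorithms for linear regression include [7, 18, 1], which assume fourth moments or Gaussian covariates. Adil et al. [1] give low-degree evidence that, with few samples, $\epsilon$ must be bounded in terms of the condition number. Our lower bound concerns general losses in the oracle model and is unconditional.

The closest algorithm is that of Charikar, Steinhardt and Valiant [5]. They also couple per-sample parameters through a trace penalty, a device familiar from multi-task learning [2], and then remove outliers. Their guarantee depends on the largest spectral norm of the gradient noise over all of $\Theta$. The new ingredients here are a free center, an outlier score read from the penalty, and an analysis that uses only lower bounds on the losses. Filtering goes back to [10], and sum-of-squares moment certificates to [16, 19]. Our degree-$k$ penalty uses the lifted Hölder duality that appears in [9].

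### 1.2 Outline

Section 2 sets up the problem and Section 3 describes the estimator. Section 4 gives the deterministic guarantee and the matching lower bound. Sections 5 and 6 derive statistical consequences, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Background and Problem Setup

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The symbols $C,C_1,C_2,c_0$ denote positive universal constants.

### 2.1 Risk Minimization and the Score

The set $\Theta$ is compact and convex, and $\mathcal L(\cdot;z)$ is convex and continuous for every $z$. We assume there is a measurable subgradient $g(z)$ of $\mathcal L(\cdot;z)$ at $\theta^*$ with $\mathbb E\|g\|^2<\infty$ and $\langle\mathbb Eg,\theta-\theta^*\rangle\ge0$ on $\Theta$. The *score* is $\xi=g-\mathbb Eg$, and $\Sigma$ is its covariance. Define

$$D(\theta;z)=\mathcal L(\theta;z)-\mathcal L(\theta^*;z)-\langle\xi(z),\theta-\theta^*\rangle\ \ge 0 .$$

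The expectation of $D$ is the excess risk, which may be infinite.

### 2.2 One-Sided Curvature

**Definition 1.** The loss is *$(s,r,\nu)$-curved* if for every unit vector $v$ there are a random vector $u=u(z)$ and a random scalar $c=c(z)$ such that, almost surely,

$$D(\theta;z)\ge s\big(\langle u,\theta-\theta^*\rangle-c\big)\quad\text{for all }\theta\in\Theta,$$

and

$$\mathbb Eu=v,\qquad \operatorname{Cov}(u)\preceq\nu^2I,\qquad \mathbb Ec\le r,\qquad \operatorname{Var}(c)\le\nu^2r^2 .$$

We call $(u,c)$ a *witness*. Witnesses appear only in the analysis. Setting $\theta=\theta^*$ shows that $c\ge0$. Taking expectations shows that the excess risk is at least $s(\|\theta-\theta^*\|-r)$, so the risk reaches slope $s$ at a distance of order $r$.

The condition is one-sided. It survives adding to each loss an arbitrary nonnegative convex function that vanishes at $\theta^*$.

### 2.3 Illustrative Examples

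**Proposition 1.**

(i) *Strongly convex losses.* If $\mathcal L(\cdot;z)$ is almost surely $\mu$-strongly convex, the loss is $(s,\,s/(2\mu),\,0)$-curved for every $s>0$.

(ii) *The setting of robust gradient descent.* Suppose the losses are differentiable, $\nabla\mathcal R=\mathbb E\nabla\mathcal L$, the risk is $\mu$-strongly convex, and $\|\Sigma_\theta\|^{1/2}\le a\|\theta-\theta^*\|+b$ on $\Theta$. Then the loss is $(s,\,s/\mu,\,a/\mu+2b/s)$-curved for every $s>0$.

(iii) *Generalized linear models.* Let $\mathcal L(\theta;X,Y)=\Phi(\langle X,\theta\rangle)-Y\langle X,\theta\rangle$ with $\Phi$ convex and $C^2$. Suppose $\lambda_-I\preceq\mathbb EXX^T\preceq\lambda_+I$ with $\lambda_->0$, and $\|\langle X,v\rangle\|_{L_2}\le K\|\langle X,v\rangle\|_{L_1}$ for all $v$. Fix $t_0\in(0,\infty]$ and suppose
$$\omega:=\inf\{\Phi''(t):|t|\le2K\|\langle X,\theta^*\rangle\|_{L_2}+t_0\}>0 .$$
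Then the loss is $\big(s,\ 2K^2s/(\omega\lambda_-),\ 2K\sqrt{\lambda_+/\lambda_-}\big)$-curved for $0<s\le\omega t_0\sqrt{\lambda_-}/(4K)$.

### 2.4 Contamination and Computation

The points $z_1,\dots,z_n$ are drawn independently from $P$, and an adversary who sees them replaces at most $\epsilon n$. We observe the losses $f_1,\dots,f_n$ of the resulting points. This covers Huber's model, with probability $1-\delta$, after enlarging $\epsilon$ to $2\epsilon+C\log(1/\delta)/n$.

The losses are accessed through value and subgradient oracles, and $\Theta$ through a separation oracle. We assume that $\Theta$ has nonempty interior and that $|f_i|\le F$ on $\Theta$. Running times count oracle calls and arithmetic operations. They suppress factors polylogarithmic in $F$, the inner and outer radii of $\Theta$, and the numerical parameters of the algorithm.

## 3 Robust Estimation via Coupled Parameters

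### 3.1 The Convex Program

Given weights $w_i\in[0,1/n]$, the basic program is

$$\min_{\theta,\theta_1,\dots,\theta_n\in\Theta}\ \sum_iw_if_i(\theta_i)+\frac{\gamma}{\sqrt\epsilon}\,\Big\|\big[\sqrt{w_i}\,(\theta_i-\theta)\big]_{i\le n}\Big\|_{\rm nuc}.\tag{1}$$

Suppose we move the center $\theta$ and the inliers' parameters toward $\theta^*$, leaving the outliers' parameters fixed. The outliers' losses do not change, and their rows change by a rank-one matrix whose cost is at most $\gamma$ times the distance moved. We will see that this move is profitable unless $\theta$ is already close to $\theta^*$ or the outliers account for a substantial share of the penalty.

To define these shares, and to use higher moments, we write the penalty as a semidefinite program. Fix an even $k\ge2$ and let $q=k/(k-1)$. For forms (homogeneous polynomials) of degree $k$, write $H\preceq H'$ if $H'-H$ is a sum of squares.

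Let $\mathcal C$ be the cone of linear functionals $\widetilde{\mathbb E}$ on degree-$k$ forms in indeterminates $(y,x)\in\mathbb R^n\times\mathbb R^p$ that are nonnegative on squares. It contains point evaluations and is preserved by linear changes of variables. Put

$$N(\widetilde{\mathbb E})=\frac1{q\epsilon}\sum_i\widetilde{\mathbb E}[y_i^k]+\frac1k\widetilde{\mathbb E}\big[\|x\|^k\big].$$

The program of order $k$ is

$$\min_{\theta,\theta_i\in\Theta,\ \widetilde{\mathbb E}\in\mathcal C}\ \sum_iw_if_i(\theta_i)+\gamma N(\widetilde{\mathbb E})\quad\text{subject to}\quad w_i^{1/q}(\theta_i-\theta)=\widetilde{\mathbb E}[y_i^{k-1}x]\ \text{ for all }i.\tag{2}$$

Indices with $w_i=0$ are omitted. For $k=2$ this is the usual semidefinite form of (1).

> **Algorithm 1: Coupled Filtering**
>
> **Input:** losses $f_1,\dots,f_n$, order $k$, level $\epsilon>0$, slope $s$, slack $\tau\in(0,1)$, accuracy $\zeta$.
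>
> Set $\gamma=(1-\tau/4)s$ and $w_i=1/n$. While $\sum_iw_i\ge1-4\epsilon/\tau$:
>
> 1. Find a feasible, $\zeta$-optimal solution of (2). Record $\theta$ and $N(\widetilde{\mathbb E})$.
> 2. Set $\psi_i=\widetilde{\mathbb E}[y_i^k]$, with $\psi_i=0$ for omitted indices. If $\psi=0$, leave the loop.
> 3. Update $w\leftarrow w-\big(\min_{i:\psi_i>0}w_i/\psi_i\big)\psi$.
>
> **Return** the recorded $\theta$ with the smallest $N$.

Each update sets a new weight to zero, so there are at most $n$ rounds. The point $\theta_i=\theta$, $\widetilde{\mathbb E}=0$ is feasible, so we may restrict (2) to the bounded set $N\le2F/\gamma+1$. A small multiple of Gaussian expectation is strictly feasible. The ellipsoid method [14] therefore solves each round in time $(n+p)^{O(k)}$.

### 3.2 Choice of Hyper-Parameters

The algorithm does not use $\nu$, and it uses $r$ only through the accuracy $\zeta$. The slope $s$ should be a constant multiple of the noise level $\rho$ defined in Section 5.

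If $\rho$ is unknown but $r=s/\mu$ for a known $\mu$, Lepski's method applies. Run the algorithm over a dyadic grid of admissible slopes. Select the smallest $s$ such that $\|\widehat\theta_s-\widehat\theta_{s'}\|\le1280\,s'/\mu$ for all larger $s'$. By the triangle inequality, this at most triples the bound of Theorem 3 at the best valid grid point. In examples (i) and (iii), $u$ and $c/r$ do not depend on $s$, so a single high-probability event serves the whole grid.

## 4 Theoretical Preliminaries

### 4.1 Stability of Coupled Filtering

We first state a deterministic counterpart of Definition 1.

**Definition 2.** Convex functions $f_1,\dots,f_n$ are *$(\epsilon,m,\nu,s,r)$-regular of order $k$ at $\theta^*\in\Theta$* if there is a set $G\subset[n]$ with $|G|\ge(1-\epsilon)n$ and the following property. For every unit vector $v$ there are $(h_i,c_i)_{i\in G}$ such that:

(R1) $f_i(\theta)-f_i(\theta^*)\ge s(\langle h_i,\theta-\theta^*\rangle-c_i)$ on $\Theta$, and $\frac1n\sum_Gc_i\le r$.

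(R2) $\sum_Gw_i\langle h_i,v\rangle\ge1$ whenever $0\le w_i\le1/n$ and $\sum_G(1/n-w_i)\le m$.

(R3) $\frac1n\sum_G\langle h_i,x\rangle^k\preceq\nu^k\|x\|^k$.

As before, $c_i\ge0$. For $k=2$, condition (R3) is an operator norm bound. Conditions (R1) and (R2) say that $\theta^*$ beats every distant point, even after a fraction $m$ of the data is deleted. They suffice for identifiability.

**Proposition 2.** If $m\ge\epsilon$ and (R1) and (R2) hold at both $\theta^*$ and $\theta'$, possibly with different sets $G$, then $\|\theta^*-\theta'\|\le r$.

Condition (R3) is what makes the problem tractable.

**Theorem 1.** Let $f_1,\dots,f_n$ be $(\epsilon,m,\nu,s,r)$-regular of order $k$ at $\theta^*$, where $s,r>0$ and

$$\nu\,\epsilon^{1-1/k}\le1-\tau,\qquad m\ge4\epsilon/\tau .$$

Then Algorithm 1 with $\zeta\le\tau sr/2$ returns $\widehat\theta$ with $\|\widehat\theta-\theta^*\|\le40\,r/\tau^2$.

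Data that are regular with $r=0$ are regular for every $r>0$. In that case $\theta^*$ is recovered to any accuracy.

### 4.2 A Matching Lower Bound

For $k=2$, the constant $1$ in Theorem 1 cannot be improved.

**Theorem 2.** Let $\tau\in(0,1)$, $m=(\tau/100)^2$ and $\epsilon\le m$, and let $\epsilon n$ be a positive integer. There are a ball $\Theta\subset\mathbb R^n$ of radius $R=\sqrt{\epsilon(1-\epsilon)n}$, a slope $s\ge\frac12\sqrt{\epsilon/n}$, and a distribution over 2-Lipschitz convex functions $f_1,\dots,f_n$ with first-order oracles, such that:

1. Every instance is $(\epsilon,\,m,\,(1+\tau)/\sqrt\epsilon,\,s,\,0)$-regular of order 2 at some $\theta^*\in\Theta$.
2. Every randomized algorithm making $T$ oracle queries satisfies
$$\mathbb P\big(\|\widehat\theta-\theta^*\|\le R/2\big)\le(T+1)(n+1)\,e^{-m\epsilon^2n}.$$

Fix $\tau$, this value of $m$, and any $\epsilon\le\tau m/4$. By Proposition 2, the parameter is identifiable for every $\nu$. It can be found in polynomial time if $\nu\sqrt\epsilon\le1-\tau$. If $\nu\sqrt\epsilon\ge1+\tau$, even halving the trivial error takes exponentially many queries in the dimension.

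More samples do not help. The uniform distribution on $[n]$ is a Huber contamination of the uniform distribution on $G$, and draws from it carry no information.

In example (ii), a gradient estimator with error $\sqrt{\epsilon\|\Sigma_\theta\|}$ has the parameters $\alpha=a\sqrt\epsilon$ and $\beta=b\sqrt\epsilon$ of [25]. Then $\nu\sqrt\epsilon=\alpha/\mu+2\beta/s$. The threshold is thus a one-sided form of their stability condition $\alpha<\mu$, imposed only on some minorant of the loss.

## 5 Consequences for Heavy-Tailed, Contaminated Estimation

For $\delta\in(0,1/2)$ define

$$\eta=\epsilon+\frac{\log(4/\delta)}n,\qquad \rho=\sqrt{\frac{\operatorname{tr}\Sigma}n+\eta\|\Sigma\|}.$$

Up to constants, $\rho$ is the optimal error for estimating the mean of a distribution with covariance $\Sigma$ in this model [22].

**Theorem 3.** Suppose the loss is $(s,r,\nu)$-curved with $s,r>0$, and

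$$s\ge C\rho,\qquad (1+\nu)^2\,(\eta+p/n)\le c_0 .$$

Run Algorithm 1 with order 2, level $C_1\eta$, slope $s/2$, slack $1/2$ and $\zeta\le sr/2$. With probability at least $1-\delta$,

$$\|\widehat\theta-\theta^*\|\le640\,r .$$

If $\nu=0$, the term $p/n$ may be dropped from the hypothesis.

The corollaries below assume $\Sigma\neq0$ and may use different universal constants.

### 5.1 Strongly Convex Losses

**Corollary 1.** In example (i), if $\eta\le c_0$, then $\|\widehat\theta-\theta^*\|\le C\rho/\mu$ with probability at least $1-\delta$.

This covers every convex loss with a ridge penalty. Neither the error nor the tolerated contamination depends on the dimension, a Lipschitz constant or a condition number. The loss $\frac\mu2\|\theta\|^2-\langle z,\theta\rangle$ encodes mean estimation, so the rate is minimax optimal.

### 5.2 Strongly Convex Risks

**Corollary 2.** In example (ii), if $(1+a/\mu)^2(\eta+p/n)\le c_0$, then $\|\widehat\theta-\theta^*\|\le Cb\sqrt{\eta+p/n}\,/\mu$ with probability at least $1-\delta$.

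For convex losses, this recovers the guarantee of robust gradient descent without smoothness, sample splitting or logarithmic factors.

### 5.3 Generalized Linear Models

**Corollary 3.** In example (iii), suppose $K^2(\lambda_+/\lambda_-)(\eta+p/n)\le c_0$ and $\rho\le c_0\,\omega t_0\sqrt{\lambda_-}/K$. Then with probability at least $1-\delta$,

$$\|\widehat\theta-\theta^*\|\le\frac{CK^2\rho}{\omega\lambda_-}.$$

The model may be misspecified, and no upper bound on $\Phi''$ is needed. For instance, take Poisson regression with $\theta^*=0$ and multivariate Student-$t$ covariates with three degrees of freedom. The risk is infinite at every $\theta\ne\theta^*$, yet the error is $O(\sqrt{\eta+p/n})$.

Least squares is the case $\omega=1$, $t_0=\infty$. There we tolerate $\epsilon\lesssim\lambda_-/(K^2\lambda_+)$, whereas [25] requires eight moments and $\epsilon\lesssim\lambda_-^2/(\lambda_+^2\log p)$.

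## 6 Consequences for Sub-Gaussian Scores

Call a random vector $V$ *$\sigma$-sub-Gaussian* if $\|\langle V,e\rangle\|_{L_j}\le\sigma\sqrt j$ for all unit vectors $e$ and all $j\ge1$.

**Theorem 4.** Let $k\ge2$ be even and $\epsilon>0$. Suppose $\xi$ is $\sigma$-sub-Gaussian. Suppose the loss is $(s,r,\nu)$-curved, with $s,r>0$ and with witnesses for which $u-v$ and $(c-\mathbb Ec)/r$ are $\nu$-sub-Gaussian. Assume

$$s\ge C\sigma\sqrt k\,\epsilon^{1-1/k},\qquad(1+\nu)\sqrt k\,\epsilon^{1-1/k}\le c_0,\qquad n\ge\epsilon^{-2}\big(k(p+\log(1/\delta))\big)^{Ck}.$$

Run Algorithm 1 with order $k$, level $\epsilon$, slope $s/2$, slack $1/2$ and $\zeta\le sr/2$. Then $\|\widehat\theta-\theta^*\|\le640\,r$ with probability at least $1-\delta$.

In example (i) the witnesses are deterministic, so only the score at $\theta^*$ must be sub-Gaussian. The error is then $C\sigma\sqrt k\,\epsilon^{1-1/k}/\mu$. Taking $k\asymp\log(1/\epsilon)$ gives $C\sigma\epsilon\sqrt{\log(1/\epsilon)}/\mu$, which is optimal already for sub-Gaussian means (see [9]). In example (iii) the witnesses are sub-Gaussian whenever $X$ is.

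## 7 Discussion

Below the threshold of Section 4, convex risk minimization admits in polynomial time the guarantees of robust mean estimation for a single random vector, the score at $\theta^*$.

The results have limits. Every loss must be convex, whereas [25] needs only a convex risk. We bound parameter error, because the excess risk can be infinite under our assumptions. The algorithm is much more expensive than gradient descent, and we have not tested it numerically. The lower bound is for black-box losses and order $k=2$, so it does not exclude better algorithms for particular models. A nearly linear-time implementation and the sharp threshold for $k>2$ remain open.

## A Proof of Theorem 1

Condition (R2) fails for $w=0$, so $4\epsilon/\tau\le m<1$. In every executed round the total weight removed so far is at most $m$, so (R2) applies to the current weights.

Fix a round, with solution $(\theta,(\theta_i),\widetilde{\mathbb E})$. Write $N=N(\widetilde{\mathbb E})$ and $\theta-\theta^*=dv$, where $d\ge0$ and $\|v\|=1$. Define

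$$S=\sum_Gw_i\big(f_i(\theta_i)-f_i(\theta^*)\big),\qquad \pi=\frac{\sum_G\psi_i}{\sum_i\psi_i},$$

with $\pi=1$ if $\psi=0$.

**Lower bound on $S$.** A nonnegative form in two variables is a sum of squares. Young's inequality therefore gives, for every $b>0$,

$$-y^{k-1}t\preceq\frac bq\,y^k+\frac{b^{1-k}}k\,t^k .$$

Let $(h_i,c_i)$ correspond to $v$. Substitute $y=y_i$, $t=w_i^{1/k}\langle h_i,x\rangle$ and $b=\nu\epsilon^{-1/k}$, sum over $G$, and apply $\widetilde{\mathbb E}$. The constraint in (2) and condition (R3) give

$$-\sum_Gw_i\langle h_i,\theta_i-\theta\rangle\le\frac bq\sum_i\psi_i+\frac{b^{1-k}\nu^k}k\widetilde{\mathbb E}\|x\|^k=\nu\epsilon^{1/q}N\le(1-\tau)N .$$

Write $\theta_i-\theta^*=dv+(\theta_i-\theta)$. By (R1) and (R2),

$$S/s\ge d-(1-\tau)N-r.\tag{3}$$

**Upper bound on $S$.** Let $\lambda=\tau/2$. We construct another feasible point. Put $\theta'=(1-\lambda)\theta+\lambda\theta^*$. Put $\theta_i'=(1-\lambda)\theta_i+\lambda\theta^*$ for $i\in G$, and $\theta_i'=\theta_i$ otherwise. Then

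$$\theta_i'-\theta'=\begin{cases}(1-\lambda)(\theta_i-\theta),&i\in G,\\ \theta_i-\theta+\lambda dv,&i\notin G.\end{cases}$$

Let $\Gamma=1-\pi+(1-\lambda)^q\pi$ and $t=\Gamma^{1/(kq)}$. Obtain $\widetilde{\mathbb E}_1$ from $\widetilde{\mathbb E}$ by the substitution

$$x\mapsto tx,\qquad y_i\mapsto\Big(\frac{1-\lambda\mathbf 1_{i\in G}}t\Big)^{1/(k-1)}y_i .$$

This multiplies $\widetilde{\mathbb E}[y_i^{k-1}x]$ by $1-\lambda\mathbf 1_{i\in G}$. It multiplies the two terms of $N$ by $t^{-q}\Gamma$ and $t^k$, both of which equal $\Gamma^{1/q}$.

Let $\widetilde{\mathbb E}_2$ be evaluation at $x=v$, $y_i=w_i^{1/k}\mathbf 1_{i\notin G}$. Since $\sum_{i\notin G}w_i\le\epsilon$, we have $N(\widetilde{\mathbb E}_2)\le1/q+1/k=1$.

The point $(\theta',(\theta_i'),\widetilde{\mathbb E}_1+\lambda d\,\widetilde{\mathbb E}_2)$ is feasible, and its value of $N$ is at most $\Gamma^{1/q}N+\lambda d$. By convexity, its loss term is at most the original loss term minus $\lambda S$. Since $1<q\le2$,

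$$\Gamma^{1/q}\le1+\frac{\Gamma-1}q=1-\pi\int_0^\lambda(1-u)^{q-1}du\le1-\pi\lambda(1-\lambda/2).$$

The original point is $\zeta$-optimal, so

$$S+\gamma(1-\lambda/2)\pi N\le\gamma d+\zeta/\lambda.\tag{4}$$

**Conclusion.** We have $\gamma(1-\lambda/2)\ge(1-\tau/2)s$ and $\zeta/\lambda\le sr$. Combining (3) and (4),

$$\frac\tau4\,d+\big[(1-\tau/2)\pi-(1-\tau)\big]N\le2r.\tag{5}$$

The bracket is at least $-1$, so every round satisfies $d\le\frac4\tau(2r+N)$. If $\pi\ge1-\tau/4$, the bracket is at least $\tau/4$, and hence $N\le8r/\tau$.

Some executed round has $\pi\ge1-\tau/4$. Otherwise every round has $\psi\neq0$ and takes more than a $\tau/4$ fraction of the weight it removes from outside $G$. The total weight removed then never exceeds $4\epsilon/\tau$, and the loop never ends. This is impossible, because each update sets a new weight to zero.

The returned round therefore has $N\le8r/\tau$, and its error is at most $\frac4\tau(2r+8r/\tau)\le40r/\tau^2$. ∎

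## B Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2.** Let $G,G'$ be the two sets and put $w_i=\frac1n\mathbf 1_{i\in G\cap G'}$. These weights are admissible in (R2) for both sets. Applying (R1) and (R2) at $\theta^*$ in the direction of $\theta'$ gives

$$\sum_iw_i\big(f_i(\theta')-f_i(\theta^*)\big)\ge s(\|\theta'-\theta^*\|-r).$$

Adding the symmetric inequality proves the claim. ∎

**Proof of Theorem 2.** We hide $\theta^*$ at the tip of a spike attached to a ball, a standard device in oracle lower bounds (see [4]).

*Construction.* Let $\beta=\tau/100$, so that $\epsilon\le m=\beta^2$. Let $B$ be a uniformly random subset of $[n]$ of size $\epsilon n$. Put $G=[n]\setminus B$ and $n_G=|G|$. Define

$$\theta^*=\mathbf 1_B,\qquad o=\epsilon\mathbf 1,\qquad a=o-\theta^*,\qquad \varrho=\beta\sqrt\epsilon\,R .$$

Then $\|a\|=R=\sqrt{\epsilon n_G}$. Let $\Theta$ and $\mathcal K_0$ be the balls around $o$ of radii $R$ and $\varrho$. Let $\mathcal K$ be the convex hull of $\mathcal K_0$ and $\theta^*$. With $e_i$ the standard basis vectors, set

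$$f_i(\theta)=|\langle e_i,\theta\rangle|+\operatorname{dist}(\theta,\mathcal K).$$

For the first term the oracle uses the subgradient $\operatorname{sign}(\langle e_i,\theta\rangle)e_i$. For the second it uses $0$ on $\mathcal K$ and the gradient elsewhere. Note that $f_i(\theta^*)=0$ for $i\in G$.

*Regularity.* If $\|y\|\le1$ and $\langle y,a\rangle+\varrho\|y\|\le0$, then $\langle y,\cdot\rangle\le0$ on $\mathcal K-\theta^*$. Consequently

$$\operatorname{dist}(\theta,\mathcal K)\ge\langle y,\theta-\theta^*\rangle\quad\text{for all }\theta.\tag{6}$$

Let $\bar e=\mathbf 1_G/n_G$. Let $\Pi$ be the orthogonal projection onto vectors supported on $G$ with zero sum. Then $\Pi e_i=e_i-\bar e$ for $i\in G$, $\Pi a=0$, and $\langle\bar e,a\rangle=\epsilon$. Put $s_0=(1-2\beta)\sqrt{\epsilon/n_G}$ and fix a unit vector $v$.

*Case 1: $\|\Pi v\|\le3\sqrt\epsilon$.* Take $y=s_0v-\bar e$. Then $\|y\|\le s_0+n_G^{-1/2}\le1$, because $n\ge1/\epsilon\ge10^4$. Also

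$$\langle y,a\rangle+\varrho\|y\|\le s_0(R+\varrho)-\epsilon+\varrho/\sqrt{n_G}\le\epsilon\big[(1-2\beta)(1+\beta)-1+\beta\big]\le0 .$$

By (6), $f_i(\theta)\ge s_0\langle u_i,\theta-\theta^*\rangle$ for $i\in G$, where $u_i=v+\Pi e_i/s_0$. Since $\sum_G\Pi e_i=0$,

$$\frac1n\sum_Gu_iu_i^T=\frac{n_G}nvv^T+\frac{\Pi}{ns_0^2}\preceq\Big(1+\frac1{(1-2\beta)^2\epsilon}\Big)I.\tag{7}$$

Moreover $\frac1n\sum_G\langle\Pi e_i,v\rangle^2/s_0^2\le9/(1-2\beta)^2\le10$. For weights as in (R2), Cauchy–Schwarz gives

$$\sum_Gw_i\langle u_i,v\rangle\ge1-\epsilon-m-\sqrt{10m}\ge1-4\beta.\tag{8}$$

*Case 2: $\|\Pi v\|>3\sqrt\epsilon$.* Let $b=\Pi v/\|\Pi v\|-\sqrt\epsilon\,a/R$. Then $\|b\|^2=1+\epsilon$ and $\langle b,v\rangle\ge2\sqrt\epsilon$. Also $\langle b,a\rangle+\varrho\|b\|=\sqrt\epsilon R(\beta\|b\|-1)\le0$. Take $u_i=b/(2\sqrt\epsilon)$ for all $i\in G$. Applying (6) with $y=s_0u_i$ gives $f_i(\theta)\ge s_0\langle u_i,\theta-\theta^*\rangle$. Since $\|u_i\|^2\le1/(2\epsilon)$ and $\langle u_i,v\rangle\ge1$, the final bounds in (7) and (8) hold again.

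In both cases set $h_i=u_i/(1-4\beta)$, $c_i=0$ and $s=(1-4\beta)s_0$. Then (R1)–(R3) hold with

$$\nu\sqrt\epsilon\le\frac{\beta+(1-2\beta)^{-1}}{1-4\beta}\le1+8\beta\le1+\tau .$$

*Query complexity.* Fix a unit vector $e$. If the coordinates of $\theta^*$ were independent Bernoulli($\epsilon$) variables, Hoeffding's inequality would bound $\mathbb P(\langle e,\theta^*-o\rangle>\varrho)$ by $e^{-2\varrho^2}$. Our $\theta^*$ is such a vector conditioned on its sum taking the modal value $\epsilon n$, an event of probability at least $1/(n+1)$. Since $2\varrho^2\ge m\epsilon^2n$,

$$\mathbb P\big(\langle e,\theta^*-o\rangle>\varrho\big)\le(n+1)e^{-m\epsilon^2n}.\tag{9}$$

Call a point $\theta=o+te$, with $t>0$, *revealing* if the event in (9) occurs. The point $o$ is not revealing.

At a non-revealing point the oracle answers as it would with $\mathcal K_0$ in place of $\mathcal K$. This is clear if $t\le\varrho$. If $t>\varrho$, then $\mathcal K$ lies in the halfspace $\langle e,\cdot-o\rangle\le\varrho$, so the projection of $\theta$ onto either set is $o+\varrho e$. A non-revealing point also satisfies

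$$\|\theta-\theta^*\|^2\ge t^2-2t\varrho+R^2\ge R^2-\varrho^2>R^2/4 .$$

Fix the algorithm's randomness and run it on the oracle built from $\mathcal K_0$. Its $T$ queries and its output do not depend on $B$. If none of these points is revealing, the true run is identical and its error exceeds $R/2$. A union bound with (9) completes the proof. ∎

## C Proof of Theorem 3

Let $\mathcal V$ be a $1/2$-net of the unit sphere with $|\mathcal V|\le5^p$. Every unit vector $v$ has some $v_0\in\mathcal V$ with $\langle v_0,v\rangle\ge7/8$.

### C.1 From Witnesses to Regularity

**Lemma 1.** Let $\kappa=1/60$, $0<\bar\epsilon^{1/q}\le\kappa$ and $|G|\ge(1-\bar\epsilon)n$. Suppose that for each $v_0\in\mathcal V$ there are a set $J\subset[n]$ with $|J|\ge(1-\kappa)n$, vectors $W_1,\dots,W_n$ and numbers $\tilde c_i\ge0$ such that

$$f_i(\theta)-f_i(\theta^*)\ge s\big(\langle v_0\mathbf 1_{i\in J}+W_i,\ \theta-\theta^*\rangle-\tilde c_i\big)\qquad(i\in G,\ \theta\in\Theta),\tag{10}$$

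$$\Big\|\frac1n\sum_iW_i\Big\|\le\kappa,\qquad\frac1n\sum_i\langle W_i,x\rangle^k\preceq(\kappa\bar\epsilon^{-1/q})^k\|x\|^k,\qquad\frac1n\sum_i\tilde c_i\le2r.\tag{11}$$

Then Algorithm 1 with order $k$, level $\bar\epsilon$, slope $s/2$, slack $1/2$ and $\zeta\le sr/2$ has error at most $640r$.

*Proof.* We show that the data are $(\bar\epsilon,\,8\bar\epsilon,\,4\kappa\bar\epsilon^{-1/q},\,s/2,\,4r)$-regular. Theorem 1 then gives the claim.

Given $v$, choose $v_0$ as above. Put $h_i=2(v_0\mathbf 1_{i\in J}+W_i)$ and $c_i=2\tilde c_i$. Condition (R1) is immediate.

Condition (R3) follows from (11), from $\kappa\bar\epsilon^{-1/q}\ge1$, and from the sum-of-squares inequalities $(a+b)^k\preceq2^{k-1}(a^k+b^k)$ and $\langle v_0,x\rangle^k\preceq\|x\|^k$.

For (R2), extend $w$ by zero outside $G$, so that $\sum_i(1/n-w_i)\le9\bar\epsilon\le9\kappa$. Hölder's inequality and (11) give

$$\Big|\sum_i(1/n-w_i)\langle W_i,v\rangle\Big|\le(9\bar\epsilon)^{1/q}\kappa\bar\epsilon^{-1/q}\le9\kappa .$$

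Hence $\frac12\sum_iw_i\langle h_i,v\rangle\ge\frac78(1-10\kappa)-\kappa-9\kappa\ge\frac12$. ∎

### C.2 A Stable Subsample

The next lemma is of a known type. Its proof combines arguments from [22, 8, 12], and we include it to avoid logarithmic factors.

**Lemma 2.** There is a universal $A\ge1$ with the following property. Let $V_1,\dots,V_n$ be i.i.d. and centered, with covariance $\Xi$. Let $\eta>0$ and $\sigma^2\ge\|\Xi\|+\operatorname{tr}\Xi/(\eta n)$. With probability at least $1-2e^{-\eta n}$ there is a set $J$ with $|J|\ge(1-A\eta)n$ such that

$$\frac1n\sum_JV_iV_i^T\preceq A\sigma^2I,\qquad\Big\|\frac1n\sum_JV_i\Big\|\le A\sigma\sqrt\eta .$$

*Proof.* Assume $\sigma>0$. Let $T=\sigma/\sqrt\eta$ and let $\phi$ clip its argument to $[-T,T]$. Note that $|t-\phi(t)|\le t^2/T$.

We use Talagrand's inequality [3, Ch. 12]. Let $Z$ be the largest absolute deviation of empirical means from expectations, over a separable class of functions bounded by $b$ with variances at most $\varsigma^2$. Then, with probability at least $1-e^{-\eta n}$,

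$$Z\le C(\mathbb EZ+\varsigma\sqrt\eta+b\eta).$$

Apply this to the classes $\phi(\langle\cdot,v\rangle)$ and $\phi^2(\langle\cdot,v\rangle)$ over unit vectors $v$. Symmetrization and contraction, together with $\sqrt{\operatorname{tr}\Xi/n}\le\sigma\sqrt\eta$, bound $\mathbb EZ$ by $4\sigma\sqrt\eta$ and $8\sigma^2$ respectively. The pairs $(b,\varsigma)$ are $(T,\sigma)$ and $(T^2,T\sigma)$. The expectations are at most $\sigma^2/T$ and $\sigma^2$ in absolute value. So with probability at least $1-2e^{-\eta n}$, for all unit $v$,

$$\Big|\frac1n\sum_i\phi(\langle V_i,v\rangle)\Big|\le C\sigma\sqrt\eta,\qquad\frac1n\sum_i\min(\langle V_i,v\rangle^2,T^2)\le C\sigma^2.\tag{12}$$

Let $M\succeq0$ have trace one, with eigenvalues $\lambda_j$ and orthonormal eigenvectors $b_j$. With independent random signs, $v=\sum_j\pm\sqrt{\lambda_j}\,b_j$ is a unit vector. For fixed $V$, the variable $\langle V,v\rangle^2$ has mean $V^TMV$ and second moment at most $3(V^TMV)^2$. By the Paley–Zygmund inequality it is at least half its mean with probability at least $1/12$. Averaging (12) over the signs gives

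$$\frac1n\sum_i\min(V_i^TMV_i,T^2)\le24C\sigma^2 .$$

In particular, at most $24C\eta n$ indices have $V_i^TMV_i>T^2$. Thus for each $M$ there is $a\in[0,1]^n$ with

$$\sum_i(1-a_i)\le24C\eta n,\qquad\frac1n\sum_ia_iV_i^TMV_i\le24C\sigma^2 .$$

By the minimax theorem, one $a$ works for all $M$. The set $J=\{i:a_i\ge1/2\}$ omits at most $48C\eta n$ indices and satisfies $\frac1n\sum_JV_iV_i^T\preceq48C\sigma^2I$.

Finally, with $t_i=\langle V_i,v\rangle$,

$$\frac1n\sum_Jt_i=\frac1n\sum_i\phi(t_i)-\frac1n\sum_{i\notin J}\phi(t_i)+\frac1n\sum_J\big(t_i-\phi(t_i)\big).$$

This is at most $C\sigma\sqrt\eta+48C\eta T+48C\sigma^2/T=97C\sigma\sqrt\eta$. ∎

### C.3 Completing the Proof

All random variables below are evaluated on the sample before contamination.

Apply Lemma 2 to the scores $\xi_i$ with $\sigma^2=\rho^2/\eta$. With probability at least $1-\delta/2$ it gives a set $J_0$. Let $G$ consist of the uncorrupted indices in $J_0$. Put $C_1=A+1$ and $\bar\epsilon=C_1\eta$, so that $|G|\ge(1-\bar\epsilon)n$.

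For $v_0\in\mathcal V$, let $(u,c)$ be its witness. The centered vector $(u-v_0,\,(c-\mathbb Ec)/r)$ has covariance of norm at most $2\nu^2$ and trace at most $(p+1)\nu^2$. Apply Lemma 2 to it with $\eta'=\eta+2p/n$ and $\sigma=2\nu$, obtaining a set $J$. The total failure probability over $\mathcal V$ is at most $5^p\cdot2e^{-\eta'n}\le\delta/2$. If $\nu=0$, the vector vanishes and we take $J=[n]$ instead.

Define

$$W_i=\frac{\xi_i}s\mathbf 1_{i\in J_0}+(u_i-v_0)\mathbf 1_{i\in J},\qquad\tilde c_i=c_i\mathbf 1_{i\in J}.$$

Inequality (10) follows from Definition 1 for $i\in G\cap J$, and from $D\ge0$ for $i\in G\setminus J$. Lemma 2 gives

$$\Big\|\frac1n\sum_iW_i\Big\|\le A\Big(\frac\rho s+2\nu\sqrt{\eta'}\Big),\qquad\bar\epsilon\,\Big\|\frac1n\sum_iW_iW_i^T\Big\|\le2AC_1\Big(\frac{\rho^2}{s^2}+4\nu^2\eta\Big),$$

$$\frac1n\sum_i\tilde c_i\le r\big(1+2A\nu\sqrt{\eta'}\big).$$

For $C$ large and $c_0$ small, these bounds imply (11) with $k=q=2$. The hypotheses also give $|J|\ge(1-\kappa)n$ and $\sqrt{\bar\epsilon}\le\kappa$. When $\nu=0$, none of this involves $p$. Lemma 1 completes the proof. ∎

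## D Proof of Theorem 4

We use [9, Theorem 1.6]: if $W$ is centered and $K$-sub-Gaussian, then $\mathbb E\langle W,x\rangle^k\preceq(C_2K\sqrt k)^k\|x\|^k$ for every even $k$.

Let $G$ be the uncorrupted indices, $\bar\epsilon=\epsilon$ and $J=[n]$. For $v_0\in\mathcal V$ with witness $(u,c)$, put $W=\xi/s+u-v_0$ and $\tilde c=c$, evaluated on the sample before contamination. Then (10) holds. The vector $W$ is centered and $K$-sub-Gaussian with $K=1+\nu+\sigma/s$.

By Hölder's inequality, a product of $l$ coordinates of $W$ has $L_j$ norm at most $(K\sqrt{jl})^l$. The Marcinkiewicz–Zygmund and Markov inequalities then show, for $j\ge2$, that its empirical mean is within

$$C\sqrt{j/n}\,\big(K\sqrt{jl}\big)^l$$

of its expectation, except with probability $e^{-j}$. The case $l=1$ applies equally to $(c-\mathbb Ec)/r$.

Take $l\in\{1,k\}$ and $j=\lceil2p+k\log p+\log(3/\delta)\rceil$. There are at most $3p^k5^p$ events over all of $\mathcal V$. By a union bound and the assumption on $n$, the following hold for every $v_0$ with probability at least $1-\delta$:

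- $\|\frac1n\sum_iW_i\|\le K\epsilon$ and $\frac1n\sum_ic_i\le r(1+K\epsilon)$.
- Every entry of the tensor $\frac1n\sum_iW_i^{\otimes k}-\mathbb EW^{\otimes k}$ is at most $K^kp^{-k/2}$ in absolute value.

Viewed as a symmetric $p^{k/2}\times p^{k/2}$ matrix, this tensor has operator norm at most $K^k$. Evaluating its quadratic form at $x^{\otimes k/2}$ and adding the population certificate gives

$$\frac1n\sum_i\langle W_i,x\rangle^k\preceq\big((C_2+1)K\sqrt k\big)^k\|x\|^k .$$

For $C$ large and $c_0$ small, the hypotheses give $(C_2+1)K\sqrt k\,\epsilon^{1/q}\le\kappa$. This implies (11) and $\epsilon^{1/q}\le\kappa$, so Lemma 1 applies. ∎

## E Proofs of Proposition 1 and the Corollaries

Write $\Delta=\theta-\theta^*$. Since $\langle\mathbb Eg,\Delta\rangle\ge0$, we have $D(\theta;z)\ge\mathcal L(\theta;z)-\mathcal L(\theta^*;z)-\langle g,\Delta\rangle$.

**Part (i).** Here $D\ge\frac\mu2\|\Delta\|^2\ge s\langle v,\Delta\rangle-s^2/(2\mu)$. Take $u=v$ and $c=s/(2\mu)$.

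**Part (ii).** Let $\theta_v$ minimize $\mathcal R(\theta)-s\langle v,\theta\rangle$ over $\Theta$. The optimality conditions at $\theta_v$ and $\theta^*$ give

$$\mu\|\theta_v-\theta^*\|^2\le\langle\nabla\mathcal R(\theta_v)-\nabla\mathcal R(\theta^*),\theta_v-\theta^*\rangle\le s\langle v,\theta_v-\theta^*\rangle .$$

Hence $\|\theta_v-\theta^*\|\le s/\mu$.

Let $\xi_v=\nabla\mathcal L(\theta_v;z)-\nabla\mathcal R(\theta_v)$. We have $D(\theta_v;z)\ge0$, and $\langle\nabla\mathcal R(\theta_v)-sv,\theta-\theta_v\rangle\ge0$ on $\Theta$. By convexity,

$$D(\theta;z)\ge D(\theta_v;z)+\langle\nabla\mathcal L(\theta_v;z)-\xi,\theta-\theta_v\rangle\ge\langle sv+\xi_v-\xi,\theta-\theta_v\rangle .$$

Take $u=v+(\xi_v-\xi)/s$ and $c=\langle u,\theta_v-\theta^*\rangle$. Then $\mathbb Eu=v$, and the standard deviation of $u$ in any direction is at most $(as/\mu+2b)/s$. The conditions on $c$ follow from $\|\theta_v-\theta^*\|\le s/\mu$.

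**Part (iii).** Let $\mathcal E$ be the event $|\langle X,\theta^*\rangle|\le2K\|\langle X,\theta^*\rangle\|_{L_2}$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le1/(4K^2)$. By Cauchy–Schwarz, for every unit vector $e$,

$$\mathbb E|\langle X,e\rangle|\mathbf 1_{\mathcal E}\ge\frac{\|\langle X,e\rangle\|_{L_2}}{2K}\ge m_0:=\frac{\sqrt{\lambda_-}}{2K}.$$

The left side is the support function of the compact convex set $\{\mathbb E[\chi X\mathbf 1_{\mathcal E}]:|\chi(z)|\le1\}$. This set therefore contains $m_0v$. Choose a corresponding $\chi$ and put $u=\chi X\mathbf 1_{\mathcal E}/m_0$. Then $\mathbb Eu=v$ and $\operatorname{Cov}(u)\preceq(\lambda_+/m_0^2)I$.

Let $t^*=\langle X,\theta^*\rangle$ and $H(t)=\Phi(t^*+t)-\Phi(t^*)-\Phi'(t^*)t$, so that $D\ge H(\langle X,\Delta\rangle)$. On $\mathcal E$ we have $H(t)\ge\omega t^2/2$ for $|t|\le t_0$. Convexity then gives $H(t)\ge\omega t_0|t|/2$ for $|t|>t_0$. Hence

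$$H(t)\ge bt-b^2/(2\omega)\qquad\text{for all }t\text{ and all }|b|\le\omega t_0/2 .$$

Taking $b=s\chi/m_0$ gives the inequality of Definition 1 on $\mathcal E$, with the constant $c=s/(2\omega m_0^2)=2K^2s/(\omega\lambda_-)$. Off $\mathcal E$ the inequality holds because $u=0$ and $D\ge0$. ∎

**Corollaries.** Corollaries 1 and 3 follow from Theorem 3 with $s=C\rho$ and parts (i) and (iii).

For Corollary 2, let $\eta''=\eta+p/n$ and note that $\rho\le b\sqrt{\eta''}$. Take $s=C'b\sqrt{\eta''}$ for a large universal $C'$. By part (ii),

$$(1+\nu)^2\eta''\le2(1+a/\mu)^2\eta''+8/C'^2 ,$$

so Theorem 3 applies with $r=s/\mu$. ∎
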